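# Multi-Objective Ride-Matching in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## An Approximation Scheme for Planar Markets with Independent, Impatient Agents

**Problem Definition:** A ride-sourcing platform matches waiting drivers and passengers over a day and is judged on several key performance indicators (KPIs). Lyu, Cheung, Teo and Wang (2024) reduce the best compromise among the KPIs to stochastic dynamic programs of exponential size. Their guarantee concerns averages over days. We ask whether the compromise can be computed in polynomial time, and whether it can be delivered day by day.

**Methodology/Results:** Our agents wait at fixed points in the plane. They arrive and abandon independently, with known but otherwise arbitrary time-varying laws. The KPIs are bounded and Lipschitz, and the numbers of KPIs and agent attributes are fixed. Let $m\ge1$ be the largest expected number of matches. For each fixed $\epsilon>0$, a randomized polynomial-time algorithm comes within $\epsilon m$ of every point on the efficient frontier of all online policies, using a pick-up radius larger by a factor $1+\epsilon$. Once $m$ exceeds a constant depending on these fixed parameters, the same bound holds for the expected shortfall on a single day. The frontier guarantee extends to drivers who return through a fixed number of drop-off zones. With unrestricted drop-offs, the daily guarantee fails, and so does the frontier guarantee unless NP ⊆ BPP.

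**Managerial Implications:** In a large market of this kind without returning drivers, a city-wide daily lottery over KPI weights is unnecessary. Independently run small groups of agents, linked by shared reserves, suffice. Our polynomial has very high degree, so this is a structural finding and not a deployable dispatcher.

**Key words:** Multi-objective Optimization; Dynamic Matching; Approximation Schemes; Ride-sourcing

## 1. Introduction

Every few seconds, a ride-sourcing platform decides which waiting passengers to match with which idle drivers. A match removes both from later batches, while a delay risks losing either of them. The platform cares at once about revenue, service quality, pick-up distance and the number of rides.

Lyu et al. (2024) formalize this goal as a *compromise solution*: the policy whose expected KPIs are closest to a target. Their debt-based algorithm produces a list of KPI weights. Each day, one weight vector is drawn and the corresponding weighted dynamic program is solved. They note that this program is intractable, and their experiments replace it with myopic and one-step heuristics. Moreover, a lottery over weights can miss the target every day while meeting it on average.

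Neither difficulty has a generic remedy. On general networks, dynamic matching is hard to approximate. Fluid models can be off by a constant factor in arbitrarily large markets, if few agents wait within each pick-up radius. Cutting the city into neighborhoods is also not enough: the state of one neighborhood must record how long each agent has waited, and remains exponentially large.

Our contributions are as follows. They assume independent agents with known laws, fixed numbers of attributes and bounded Lipschitz KPIs, and a pick-up radius stretched by $1+\epsilon$. Errors are additive, in units of the maximum expected number of matches $m$.

1. We approximate the whole efficient frontier within $\epsilon m$ in polynomial time (Theorem 1(a)). Both sides may wait, abandonment comes without warning, and patience laws are arbitrary. No stationarity or thickness is assumed.
2. For large $m$, any target attainable on average is nearly met on nearly every day (Theorem 1(b)).
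3. We extend the approximation scheme to drivers who return after each trip through a fixed number of drop-off zones (Theorem 2). The daily guarantee makes this possible, because later supply depends on the trips actually served.
4. With unrestricted drop-offs, the scheme would imply NP ⊆ BPP, and the daily guarantee is false (Theorem 3).

The main idea is to measure time by expected matches. On this clock there is a scale at which nearly every match is very short or very long. Short matches lie in blocks that need only a bounded number of actions, and can be optimized by nested simulation. Long matches draw on agents who arrived much earlier. These agents can be pooled, so a plan made in expectation serves them with little loss.

Section 2 reviews related work. Section 3 treats the market without returning drivers, Section 4 adds them, and Section 5 concludes. Proofs are in Appendix A.

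## 2. Literature Review

Compromise solutions go back to Yu (1973), and we approximate the frontier by a short list in the spirit of Papadimitriou and Yannakakis (2000). Section 3 follows the formal matching model of Lyu et al. (2024, Section 5.1), with new idle drivers treated as exogenous. Their reduction permits correlation within a day, which we do not.

Papadimitriou et al. (2021) show that the optimal online matching policy is PSPACE-hard to approximate within some constant. Yan and Varma (2026) rule out an approximation scheme for matching networks with abandonment unless P = NP. Aouad and Sarıtaç (2022) give constant-factor policies. Fluid-based policies are asymptotically optimal when local markets become thick, in open systems (Özkan and Ward 2020, Aveklouris et al. 2025) and in closed fleets (Braverman et al. 2019).

The closest work is by AmaniHamedani et al. (2025), who give a cost–throughput approximation scheme for Euclidean matching queues. Their arrivals are stationary, only suppliers wait, abandonment is exponential at a common rate, and matched suppliers leave. We remove these restrictions, the last under the assumption of Section 4. Their errors are relative and their horizon is infinite, so our theorem does not contain theirs. Segev (2024) gives a quasi-polynomial scheme, also with relative error, for a single server facing departing customers.

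We borrow several tools:

- Shifted grids are from Hochbaum and Maass (1985).
- Solving small subproblems adaptively and linking them in expectation appears in Anari et al. (2019) and AmaniHamedani et al. (2025).
- Lemma 1 iterates the optimal-stopping expansion of Goldberg and Chen (2018).
- Inequality (2) is of the kind used by Cygan et al. (2013).
- Proposition 4 adapts the coupling method of Marton (1996).

## 3. Models and Analysis: Open Market

### 3.1. Problem Description

There are $T$ periods and $n$ potential agents, each a driver or a passenger. Agent $i$ has an arrival period $t_i$, a location in $\mathbb R^2$, and attributes $a_i\in[0,1]^A$, such as a fare or a service score. It is *present* in period $t$ if $t_i\le t\le D_i$. The variables $D_i$ are independent, and the input lists
$$\sigma_i(t)=\mathbf P(D_i\ge t),\qquad t_i\le t\le T.$$
Thus $i$ appears with probability $\sigma_i(t_i)$. A known deadline corresponds to a step function $\sigma_i$.

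Poisson arrivals with polynomially bounded means are covered as well. Splitting them into polynomially many unlikely agents incurs a total-variation error below any prescribed inverse polynomial.

In each period the platform sees who is present. It may match any present, unmatched driver and passenger at distance $d_{ij}\le r$. The match earns $f(a_i,a_j,d_{ij}/r)\in[0,1]^K$. Each $f_k$ is computable in polynomial time and is 1-Lipschitz in the maximum norm. After rescaling, the four KPIs of Lyu et al. (2024) have this form when fares are bounded.

Policies are non-anticipative and may randomize. We let them observe the presence of matched agents too. This changes nothing, because remaining patience can be simulated.

Let $F\in\mathbb R^K$ be the day's total. A vector $\tau$ is *attainable* if $\mathbf EF\ge\tau$ under some policy. Let $m$ be the largest expected number of matches, and assume $m\ge1$. With $\phi_p(x)=\|x^+\|_p$, the compromise problem for a given target $U$ is
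$$\mathrm{OPT}_p(U)=\min\{\phi_p(U-\tau):\tau\text{ attainable}\}.$$
Our policies are *stretched*: they may use radius $(1+\epsilon)r$. The benchmarks always use radius $r$.

### 3.2. A Relaxed Problem

Set $r=1$ and fix a small $\delta$ with $1/\delta$ an integer. Constants in $O(\cdot)$ depend only on $K$, $A$ and, in Section 4, the number of zones. We read $0/0$ as $0$.

**The clock.** Call a driver–passenger pair *feasible* if the two are within distance 1 and are present in a common period. Let $\nu(I)$ be the size of a largest matching of feasible pairs inside a set $I$ of agents.

The greedy policy matches in each period until no available pair remains. By simulation, find $\mu_i\in[0,1]$ that overestimates the probability that greedy matches $i$ by at most $1/n$. Put $\mu(I)=\sum_{i\in I}\mu_i$ and $\mu=\sum_i\mu_i$. Appendix A.1 shows that
$$m\le\mu\le3m,\qquad \mathbf E\nu(I)\le\mu(I),\qquad \operatorname{Var}\nu(I)\le2\mu(I),\tag{1}$$
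and that every policy satisfies
$$\sum_t\frac{\mathbf P(i\text{ is matched in period }t)}{\sigma_i(t)}\le1.\tag{2}$$

**Boxes and classes.** Cut the plane into square *boxes* of side $1/\delta$, with offset $(o,o)$ for some $o\in\{0,\dots,1/\delta-1\}$. Cut the boxes into squares of side $\delta$, and $[0,1]^A$ into cubes of side $\delta$. An agent's *class* consists of its side of the market, its square and its cube. Each box has $J=2\delta^{-4-A}$ classes.

Two classes in one box are *compatible* if they contain a potential driver and a potential passenger within distance 1. Let $f(c,c')$ be the reward of one such pair. Every pair from these classes is within distance $1+3\delta$, and its reward is within $3\delta$ of $f(c,c')$ in each coordinate.

**Blocks and segments.** Order the agents by box and then by arrival period. Give agent $i$ the position $\sum_{j<i}\mu_j$. Let
$$R=J\delta^{-18},\qquad L=(R/\delta)^l\ \text{ for some } l\in\{1,\dots,1/\delta\},\qquad m_0=R(R/\delta)^{1/\delta}.$$
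Cut the positions into intervals of length $L$, with an offset in $\{0,\delta L,\dots,L-\delta L\}$. The agents in one interval form a *block*. Those in each successive group of $R$ intervals form a *segment*.

The two offsets and $l$ make up a *layout*, and there are $\delta^{-3}$ layouts. Propositions 1–3 assume $\mu\ge m_0$. Then there are at most $3\mu/L$ blocks, each of $\mu$-mass at most $2L$, and at most $3\mu/(RL)$ segments.

**Pools.** A *pool* $P=(B,c)$ consists of a segment $B$ and a class $c$ whose box meets both $B$ and an earlier segment. Only the first box of $B$ can qualify, so there are at most $3J\mu/(RL)$ pools. The class-$c$ agents of earlier segments are *eligible* for $P$.

The *hand-over period* $e_i$ is the earliest arrival period among agents of $i$'s box in later segments. It is $T$ if there are none. Note that $t_i\le e_i$.

**Block policies.** A block policy observes only its own block. It can use agent $i$ once, in a period $t\le e_i$ in which $i$ is present. There are two kinds of action.

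- A *local match* uses a driver and a passenger of the block within distance 1. It is credited with their reward.
- A *request* uses one agent, of class $c'$, and asks a pool $(B,c)$ of its segment for a partner. The class $c$ must be compatible with $c'$. The credit is $f(c,c')$.

An agent who is present and still unused after its block has acted in period $e_i$ is *handed over*.

A family of block policies determines a vector $v=(g,q,y)$. Here $g$ is the expected credit, $q_{Pt}$ is the expected number of requests to $P$ in period $t$, and $y_i$ is the probability that $i$ is handed over. By non-anticipativity,
$$y_i=\sigma_i(e_i)\Big(1-\sum_t\frac{\mathbf P(i\text{ is used in period }t)}{\sigma_i(t)}\Big).\tag{3}$$

A *ticket plan* gives each agent at most one ticket. Agent $i$ receives the ticket $(P,t)$ with probability $\xi_{iPt}$, where $i$ is eligible for $P$ and $t\ge e_i$. Define the planned supply and the shortage by
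$$b_{Pt}=\sum_iy_i\,\xi_{iPt}\frac{\sigma_i(t)}{\sigma_i(e_i)},\qquad S(q,y)=\min_\xi\sum_{P,t}(q_{Pt}-b_{Pt})^+.$$
For a target $\tau\in[0,\mu]^K$, the relaxed problem is to minimize
$$\Phi_\tau(v)=\phi_\infty(\tau-g)+S(q,y)+\Big(\sum_{P,t}q_{Pt}-\mu\Big)^+.$$

**Proposition 1.** *If $\tau$ is attainable, then some layout admits block policies that take at most $\mu$ actions in expectation and have $\Phi_\tau\le7\delta\mu$.*

Two simple kinds of block policy suffice. A *bounded policy* takes at most $L'=L\delta^{-5}$ actions. Under an *independent rule* $\alpha$, each agent $i$ independently plans at most one request, choosing class $c$ and period $t$ with probability $\alpha_{ict}$. It makes that request if it is present.

**Proposition 2.** *Given $\tau$ and a layout as in Proposition 1, a randomized polynomial-time algorithm finds, with high probability, $M$ families of block policies whose average vector has $\Phi_\tau=O(\delta\mu)$. Each block policy is a polynomial-time bounded policy or an independent rule.*

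### 3.3. Policy and Compromise Solutions

The relaxed solution balances the pools only in expectation. Algorithm 1 converts it into a policy for the real market.

**Algorithm 1: Block-and-Pool Policy.**

1. For each block, let $\omega$ be the fraction of its $M$ policies that are independent rules. Let $\alpha$ be the sum of those rules divided by $M$.
2. Call the block *busy* if $\alpha$ makes at least $L'/\delta$ requests in expectation. A busy block follows $\alpha$.
3. In any other block, put $\omega'=\omega+\delta(1-\omega)$. With probability $\omega'$, follow the independent rule $(1-\delta)\alpha/\omega'$. Otherwise follow one of the block's bounded policies, chosen uniformly. Blocks randomize independently.
4. For the resulting $(q,y)$, compute an optimal ticket plan, scaled down where necessary so that $b\le q$. Draw the tickets independently. Blocks ignore them.
5. In each period, let the blocks act in order, and execute their local matches. Serve a request to $P$ in period $t$ with a present, handed-over, unmatched holder of a ticket $(P,t')$, taking the smallest available $t'\ge t$. If there is none, the request fails, and its block continues as if it had succeeded.

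**Proposition 3.** *Applied to the output of Proposition 2, Algorithm 1 uses radius at most $1+3\delta$ and satisfies $\mathbf E\phi_\infty(\tau-F)=O(\delta\mu)$.*

**Theorem 1.** *Fix $K$, $A$ and $\epsilon\in(0,1/2)$, and consider the market of Section 3.1. A randomized polynomial-time algorithm outputs a constant-size list of polynomial-time stretched policies. With probability at least $0.99$, the following hold for every attainable $\tau$.*

*(a) Some listed policy has $\phi_\infty(\tau-\mathbf EF)\le\epsilon m$.*

*(b) If $m$ exceeds a constant depending only on $K,A,\epsilon$, some listed policy has $\mathbf E\phi_\infty(\tau-F)\le\epsilon m$.*

*The degree of the polynomials is $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$.*

In (b), Markov's inequality shows that all KPIs fall short by at most $\sqrt\epsilon\,m$, except on a fraction $\sqrt\epsilon$ of days.

**Corollary 1.** *In the setting of Theorem 1, given $U$ and $p\in[1,\infty]$, one can find in randomized polynomial time a stretched policy with*
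$$\phi_p(U-\mathbf EF)\le\mathrm{OPT}_p(U)+2K^{1/p}\epsilon m.$$
*Under the size condition in (b), the left side can be replaced by $\mathbf E\phi_p(U-F)$.*

## 4. Markets with Returning Drivers

We now add $Z$ *drop-off zones*. A zone may stand for a district, a time slot and a driver grade. Zone $z$ has an opening period $o_z$ and an explicitly listed distribution $\Psi_z$ over driver profiles. A profile specifies an arrival period no earlier than $o_z$, a location, attributes and a patience law.

Each agent and each profile carries one of $Z$ tags, such as a driver's grade or a passenger's destination and slot. The two tags of a match determine the zone to which the driver is sent, or that the driver leaves. We assume that a passenger can be present only before the opening of any zone to which it can send a driver.

A driver sent to $z$ reappears with an independent profile from $\Psi_z$, revealed on arrival. The platform therefore knows the zone at dispatch, but not the exact place and time of return. Exogenous arrivals remain arbitrary, and $m$ and attainability now refer to this market.

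Later supply now depends on earlier decisions. We handle this by conditioning on the approximate number of drivers sent to each zone. The next result removes the bias that conditioning creates.

**Proposition 4.** *In the market of Section 3.1, suppose that with probability at least $e^{-h}$ some policy earns $F\ge\tau$ while making at most $n_0$ matches. Then $\tau-(3\sqrt{2n_0h}+h)\mathbf 1$ is attainable.*

**Theorem 2.** *Fix $K,A,Z$ and $\epsilon\in(0,1/2)$, and consider the market of this section. A randomized polynomial-time algorithm outputs a constant-size list of polynomial-time stretched policies such that, with probability at least $0.99$:*

*(a) For every attainable $\tau$, some listed policy has $\phi_\infty(\tau-\mathbf EF)\le\epsilon m$.*

*(b) Suppose that $m$ exceeds a constant depending only on $K,A,Z,\epsilon$. For every $\tau$ such that some policy earns $F\ge\tau$ with probability at least $\epsilon$, some listed policy has $\mathbf E\phi_\infty(\tau-F)\le\epsilon m$.*

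The first bound of Corollary 1 carries over. The restriction on drop-offs cannot simply be removed.

**Theorem 3.** *There is an $\epsilon>0$ for which the following hold when $Z$ is unrestricted, even on a line and with every $\Psi_z$ a point mass.*

*(a) Unless NP ⊆ BPP, no randomized polynomial-time algorithm gives the guarantee of Theorem 2(a), even for $K=1$.*

*(b) For $K=3$, there are markets with arbitrarily large $m$ and an attainable $\tau$ such that every stretched policy has $\mathbf E\phi_\infty(\tau-F)>\epsilon m$.*

## 5. Conclusion

For independent agents in the plane, the multi-period compromise problem has a polynomial-time additive approximation scheme, given a small stretch of the pick-up radius. In large open markets, the compromise can also be delivered day by day. Returning drivers are tractable with a fixed number of drop-off zones and hard in general.

We have not obtained a practical running time. We also leave open the exact radius, relative error for unbounded fares, cruising drivers, and correlated demand.

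## References

Alimonti, P., V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.

AmaniHamedani, A., A. Aouad, A. Saberi. 2025. Adaptive approximation schemes for matching queues. *STOC*.

Anari, N., R. Niazadeh, A. Saberi, A. Shameli. 2019. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. *EC*.

Aouad, A., Ö. Sarıtaç. 2022. Dynamic stochastic matching under limited time. *Operations Research* 70(4).

Aveklouris, A., L. DeValve, M. Stock, A. Ward. 2025. Matching impatient and heterogeneous demand and supply. *Operations Research*.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Braverman, A., J. G. Dai, X. Liu, L. Ying. 2019. Empty-car routing in ridesharing systems. *Operations Research* 67(5).

Cygan, M., M. Englert, A. Gupta, M. Mucha, P. Sankowski. 2013. Catch them if you can: How to serve impatient users. *ITCS*.

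Goldberg, D. A., Y. Chen. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Hochbaum, D. S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1).

Hoory, S., N. Linial, A. Wigderson. 2006. Expander graphs and their applications. *Bulletin of the AMS* 43(4).

Lyu, G., W. C. Cheung, C.-P. Teo, H. Wang. 2024. Multiobjective stochastic optimization: A case of real-time matching in ride-sourcing markets. *Manufacturing & Service Operations Management* 26(2).

Marton, K. 1996. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6.

Özkan, E., A. R. Ward. 2020. Dynamic matching for real-time ride sharing. *Stochastic Systems* 10(1).

Papadimitriou, C., T. Pollner, A. Saberi, D. Wajc. 2021. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*.

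Papadimitriou, C., M. Yannakakis. 2000. On the approximability of trade-offs and optimal access of web sources. *FOCS*.

Segev, D. 2024. Near-optimal adaptive policies for serving stochastically departing customers. *Operations Research*.

Yan, C., S. M. Varma. 2026. Impatience makes matching NP-hard. arXiv:2611.20234.

Yu, P.-L. 1973. A class of solutions for group decision problems. *Management Science* 19(8).

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendix

## A. Proofs of Main Results

Propositions 1–3 give Theorem 1. Theorem 1(b) and Proposition 4 give Theorem 2. Theorem 3 is independent of these.

The vector $v$ of a family of polynomial-time policies has polynomially many, polynomially bounded entries. We estimate it by simulation to $\ell_1$-error $\delta$, with exponentially small failure probability. This changes the bounds on $\Phi_\tau$ and on planned supply by $O(\delta)$, which we absorb without further mention.

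### A.1. Preliminaries

**Proof of (1).** Greedy matches at least one member of every feasible pair. Hence $\nu(I)$ is at most the number of agents in $I$ that greedy matches. This gives $\mathbf E\nu(I)\le\mu(I)$ and $m\le\mu$. Also $\mu\le2m+1\le3m$.

The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives
$$\operatorname{Var}\nu(I)\le\sum_{i\in I}\mathbf E\big(\nu(I)-\nu(I\setminus\{i\})\big)^2.$$
Each difference is 0 or 1, and it is 0 for agents outside a fixed maximum matching. The sum is thus at most $2\mathbf E\nu(I)$. ∎

**Proof of (2).** Let $T_i$ be the period in which the policy would match $i$ if $D_i$ took its largest possible value, with $T_i=\infty$ if it never would. This period is independent of $D_i$. Agent $i$ is matched in period $t$ exactly when $T_i=t$ and $D_i\ge t$. The $t$-th term of (2) is therefore $\mathbf P(T_i=t)$. The same proof applies to uses by a block policy. ∎

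**Lemma 1.** *Consider a controller that observes an exogenous process. Suppose that paths have polynomial bit length and can be sampled in polynomial time conditionally on any past. The controller may take at most $N$ actions in total, chosen from a set of polynomial size. Feasibility and gains are computable in polynomial time from the observed past and earlier actions, and gains lie in $[0,1]$.*

*For fixed $N$ and $\eta\in(0,1)$, one can construct, with high probability, a policy within $\eta$ of optimal. Construction and execution take polynomial time of degree $O(N^3/\eta)$.*

**Proof.** We use the following observation. A conditional expectation of a bounded polynomial-time function can be approximated to any fixed accuracy at all histories at once. It suffices to fix polynomially many random seeds and average. Hoeffding's inequality and a union bound over histories justify this. We use fresh seeds at each level of nesting.

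*Step 1: Optimal stopping.* Let $X_t\in[0,N]$ be an adapted, polynomial-time payoff, starting from a given history. Following Goldberg and Chen (2018), define
$$Y^1_t=N-X_t,\qquad \zeta_j=\min_tY^j_t,\qquad Y^{j+1}_t=Y^j_t-\mathbf E[\zeta_j\mid\mathcal F_t].$$
Since $\zeta_j\le Y^j_t$, induction gives $0\le Y^{j+1}_t\le Y^j_t$. Hence the $\zeta_j$ decrease. At the last period, $0\le Y^{j+1}_T=Y^1_T-\zeta_1-\dots-\zeta_j$, so $\zeta_j\le N/j$ on every path.

By optional stopping, $Y^1$ and $Y^j$ differ in expected stopped value by an amount that does not depend on the stopping rule. Given $\eta'>0$, take $j=\lceil4N/\eta'\rceil$. Earlier errors at most double at each level. Estimating each conditional expectation within $2^{-j}\eta'/8$ therefore gives $Y^j$ within $\eta'/8$.

Stop when this estimate is first at most $N/j+\eta'/8$. Such a period exists, and there $0\le Y^j_t\le\eta'/2$. The rule is thus within $\eta'/2$ of optimal.

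*Step 2: Several actions.* Let $\eta'=\eta/N$. Suppose that we have a policy with $s-1$ actions that is within $(s-1)\eta'$ of optimal from every history. Estimate its value within $\eta'/4$, clipping to $[0,s-1]$.

Let $X_t$ be the largest sum of an available action's gain and the estimated continuation value, or 0 if no action is available. Stop by Step 1, take the maximizing action, and continue with the previous policy, possibly in the same period. The result is within $s\eta'$ of optimal.

There are $O(Nj)$ levels of nesting. Each multiplies the running time by a polynomial of fixed degree. ∎

### A.2. Proof of Proposition 1

Let $\pi$ attain $\tau$. It makes at most $\mu$ matches in expectation.

*Step 1: Choosing the layout.* A pair within distance 1 is separated by at most two box offsets. Some offset therefore separates at most $2\delta\mu$ matches in expectation.

The *span* of a match is the difference between its agents' positions. The ranges $(\delta L,RL]$ for the $1/\delta$ values of $L$ are disjoint. One of them thus contains the spans of at most $\delta\mu$ matches in expectation. For this $L$, a match of span at most $\delta L$ is split between blocks by at most one offset. Some offset splits at most $\delta\mu$ of these.

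Discard all these matches, at most $4\delta\mu$ in expectation. Each remaining match lies in one box. It is either *short*, within one block, or *long*, joining different segments. In a long match, call the later agent in the order the *caller* and the other the *supplier*.

*Step 2: Block policies.* Let $I$ be the intersection of a block and a box. Its agents share a hand-over period $e$. Run a private copy of $\pi$ on the real agents of $I$ and on simulated versions of all other agents.

When the copy makes a short match in $I$, make that local match. When it makes a long match with caller in $I$, let the caller request the supplier's class.

At the end of period $e$, simulate the rest of the day, including the remaining patience of the agents in $I$. Perform at once, in period $e$, all the actions that this simulation produces. They are feasible: their agents arrived by period $e$ and are present later in the simulation, so they are really present in period $e$.

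Each copy has the law of a run of $\pi$. Hence there are at most $\mu$ actions in expectation, and $g\ge\tau-(4\delta\mu+3\delta\mu)\mathbf 1$.

*Step 3: No shortage.* For $i$ eligible for $P$, let $x_{iPt}$ be the probability that $\pi$ makes a long match in which

- $i$ is the supplier,
- the caller $j$ lies in the segment of $P$, and
- the smaller of $e_j$ and the match period equals $t$.

Then $q_{Pt}=\sum_ix_{iPt}$. Whenever $x_{iPt}>0$, we have $t\ge t_j\ge e_i$. We claim that
$$\sum_{P,t}\frac{x_{iPt}}{\sigma_i(t)}+\sum_t\frac{\mathbf P(i\text{ is used in period }t)}{\sigma_i(t)}\le1.$$
Each match of $i$ under $\pi$ is counted at most once on the left. It is counted in a period no later than its true period, where $\sigma_i$ is no smaller. The claim therefore follows from (2).

By (3), the choice $\xi_{iPt}=x_{iPt}\sigma_i(e_i)/(y_i\sigma_i(t))$ is a valid ticket plan. It has $b=q$, so $S(q,y)=0$. ∎

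### A.3. Proof of Proposition 2

*Step 1: Prices.* By linear programming duality, $\Phi_\tau(v)=\max_\theta\Lambda(\theta,v)$, where
$$\Lambda(\theta,v)=w\cdot(\tau-g)+u\cdot q-\beta\cdot y+\kappa\Big(\sum q_{Pt}-\mu\Big).$$
Here $\theta=(w,u,\beta,\kappa)$ ranges over a polytope. All entries lie in $[0,1]$, $\sum_kw_k\le1$, and $\beta_i\ge u_{Pt}\sigma_i(t)/\sigma_i(e_i)$ for every possible ticket.

By (3), minimizing $\Lambda(\theta,\cdot)$ amounts to maximizing a sum of action gains separately in each block. An action in period $t$ gains the inner product of $w$ with its credit. It pays $\beta_i\sigma_i(e_i)/\sigma_i(t)$ for each agent it uses, and a request also pays $u_{Pt}+\kappa$. Every net gain is at most 1.

*Step 2: One block.* Consider any block policy, with expected gain $G$ and $\bar n$ expected actions. Without knowing this policy, we find an independent rule or a bounded policy with gain at least $G-O(\delta(L+\bar n))$.

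Let $\gamma_{ict}$ denote the net gain of a request. The best independent rule gains
$$H=\sum_i\Big(\max_{c,t}\sigma_i(t)\gamma_{ict}\Big)^+.$$
By (2), the requests of any policy gain at most $H$. By (1), its local matches gain at most $2L$.

If $H\ge2L/\delta$, then $G\le(1+\delta)H$. Since also $G\le\bar n$, we get $H\ge G-\delta\bar n$. Return the independent rule.

Otherwise, delete from the comparison policy all matches of negative gain and all requests of gain below $\delta$. This loses at most $\delta\bar n$. Let $W$ count the agents present in some period in which they have a request of gain at least $\delta$. It is a sum of independent indicators with mean at most $H/\delta\le2L/\delta^2$.

The pruned policy takes at most $X=W+\nu(\text{block})$ actions, and (1) gives $\mathbf EX^2\le32L^2\delta^{-4}$. Stopping it after $L'$ actions loses at most
$$\mathbf E(X-L')^+\le\frac{\mathbf EX^2}{4L'}\le8\delta L.$$
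Return the policy of Lemma 1 with $N=L'$ and $\eta=\delta$, forbidding actions of negative gain.

*Step 3: Updating prices.* Let $v^*$ be the vector from Proposition 1. Sum Step 2 over the at most $3\mu/L$ blocks. For any $\theta$, this produces $v$ with
$$\Lambda(\theta,v)\le\Lambda(\theta,v^*)+O(\delta\mu)\le O(\delta\mu).$$
Choose $\theta_1,\dots,\theta_M$ by projected online gradient ascent, and let $v_s$ be the response to $\theta_s$. This plays the role of the debt update of Lyu et al. (2024).

The average regret is at most a constant times the domain's diameter times the largest gradient norm, divided by $\sqrt M$ (Zinkevich 2003). Both quantities are polynomially bounded, so a polynomial $M$ makes the average regret at most $\delta$. Since $\Lambda$ is affine in $v$,
$$\Phi_\tau\Big(\frac1M\sum_sv_s\Big)\le\frac1M\sum_s\Lambda(\theta_s,v_s)+\delta\le O(\delta\mu).\qquad∎$$

### A.4. Proof of Proposition 3

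The third term of $\Phi_\tau$ shows that the expected number of requests is $O(\mu)$. By (1), the expected number of local matches is at most $\mu$.

*Step 1: Modifying the blocks.* A busy block drops its bounded policies. This loses at most $L'$ in each credit, which is at most $\delta$ times its expected number of requests. In any other block, the probability of every action is multiplied by $1-\delta$.

Thus $q$ does not increase, $y$ does not decrease, and each credit falls by $O(\delta\mu)$. We still have $\Phi_\tau=O(\delta\mu)$.

Let $X_I$ be the number of actions in a non-busy block $I$. It is either at most $L'$, or a sum of independent indicators with mean at most $L'/\delta^2$. Hence
$$\sum_{I\text{ not busy}}\mathbf EX_I^2\le\frac{3\mu}{L}\cdot2L^2\delta^{-14}=O(\mu L\delta^{-14}).\tag{4}$$

*Step 2: Counting failures.* Call a ticket $(P,t)$ *good* if its holder $i$ is handed over and $D_i\ge t$. The expected number of good tickets $(P,t)$ is $b_{Pt}$. Let $Q_P(t)$ and $G_P(t)$ count the requests and the good tickets of pool $P$ dated $t$ or later.

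Every hand-over of an eligible agent precedes every request to $P$. This follows from the definition of $e_i$ and the order in which blocks act.

Let $s$ be the latest date of a good ticket of $P$ that is never used, with $s=0$ if there is none. That ticket is available to every request dated at most $s$. All those requests therefore succeed, using tickets dated at most $s$. All good tickets dated after $s$ are used, necessarily by requests dated after $s$. The number of failures is thus at most $Q_P(s+1)-G_P(s+1)$.

Put $S_P=\sum_t(q_{Pt}-b_{Pt})^+$. Split $\{1,\dots,T+1\}$ into at most $1/\delta+1$ intervals, on each of which $\mathbf EQ_P$ varies by at most $\delta\,\mathbf EQ_P(1)$. For $t$ in such an interval $[t',t'']$, monotonicity gives
$$Q_P(t)-G_P(t)\le S_P+\delta\,\mathbf EQ_P(1)+|Q_P(t')-\mathbf EQ_P(t')|+|G_P(t'')-\mathbf EG_P(t'')|.\tag{5}$$

*Step 3: Variances.* We claim that, for any dates $t_P$ and $t'_P$,
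$$\sum_P\big(\operatorname{Var}Q_P(t_P)+\operatorname{Var}G_P(t'_P)\big)=O(\mu L\delta^{-14}).\tag{6}$$
Blocks are independent, so their contributions to each variance add. A busy block contributes sums of independent indicators, whose variances are at most their means. These means total $O(\mu)$, because $b\le q$.

In a non-busy block $I$, requests contribute at most $\mathbf EX_I^2$ in total. Write the block's good-ticket count for pool $P$ as $G'_P-G''_P$. Here $G'_P$ counts the holders whose patience lasts to their ticket date, and $G''_P$ counts those among them that the block uses.

The first count is a sum of independent indicators, and $\sum_PG''_P\le2X_I$. The total variance of the block's ticket counts is therefore at most
$$2\sum_P\mathbf EG'_P+8\,\mathbf EX_I^2\le2\sum_P\mathbf E(G'_P-G''_P)+12\,\mathbf EX_I^2.$$
Summing over blocks and using (4) proves (6).

*Step 4: The total loss.* There are at most $3J\mu/(RL)$ pools. By Cauchy–Schwarz and (6), the corresponding standard deviations sum to
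$$O\big(\mu\sqrt{J\delta^{-14}/R}\big)=O(\delta^2\mu).$$
In (5), bound the largest deviation by the sum over the at most $1/\delta+1$ intervals. The expected total number of failures is then $O(\delta\mu)$.

Each realized credit also has variance $O(\mu L\delta^{-14})$. Since $L\le\mu/R$, its standard deviation is $O(\delta^2\mu)$. Finally, $F_k$ is at least the realized credit, less 1 per failure and $3\delta$ per request. Together with $\phi_\infty(\tau-g)=O(\delta\mu)$, this proves the bound. The radius bound follows from compatibility. ∎

### A.5. Proofs of Theorem 1 and Corollary 1

Take $\delta$ of order $\epsilon$ and sufficiently small. Up to a loss of $\delta\mu$, it suffices to treat targets in the grid $\delta\mu\mathbb Z^K\cap[0,\mu]^K$.

If $\mu\ge m_0$, run the algorithm of Proposition 2 and Algorithm 1 for every grid target and every layout. Propositions 1–3 and $\mu\le3m$ give the bound in (b). Jensen's inequality then gives (a). This case applies whenever $m\ge m_0$.

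If $\mu<m_0$, then by (1), stopping any policy after $N=\lceil m_0^2/\delta\rceil$ matches loses at most $\delta$ in each expected KPI. Lemma 1 thus maximizes any convex combination of the KPIs within $2\delta$. Apply Step 3 of Appendix A.3 to $\phi_\infty(\tau-g)$ alone. The uniform mixture of the resulting policies satisfies (a).

In both cases Lemma 1 is used with $N=2^{O(\delta^{-1}\log\delta^{-1})}$, which gives the stated degree.

For the corollary, use
$$\phi_p(U-x)\le\phi_p(U-\tau)+K^{1/p}\phi_\infty(\tau-x)$$
with $\tau$ optimal and $x=\mathbf EF$ or $x=F$. Evaluate each listed policy by simulation within $\epsilon/2$, and select the best. ∎

### A.6. Proof of Proposition 4

Fix the policy's random bits so that the stated event still has probability at least $e^{-h}$. Let $\mathbf Q$ be the law of the day conditioned on this event.

Reveal a day as a sequence of bits in order of period. Bit $(i,t)$ says whether $i$ is present in period $t$. It is revealed only if $t=t_i$ or the previous bit of $i$ was 1. Let $p_0$ and $p_1$ be the conditional probabilities that it equals 1 under $\mathbf P$ and $\mathbf Q$. Let $d$ be the relative entropy of Bernoulli$(p_1)$ with respect to Bernoulli$(p_0)$. The chain rule gives $\mathbf E_{\mathbf Q}\sum d\le h$.

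Squared Hellinger distance is at most relative entropy, so $|\sqrt{p_1}-\sqrt{p_0}|\le\sqrt d$. Hence $|p_1-p_0|\le2\sqrt{p_1d}+d$. The same holds with $1-p_1$ under the root. Taking the smaller bound gives
$$|p_1-p_0|\le3\sqrt{p_1(1-p_1)\,d}+d.\tag{7}$$

Now generate online a virtual day with law $\mathbf Q$. While all earlier real and virtual bits of agent $i$ equal 1, couple its next virtual bit maximally with its real bit. Otherwise draw the virtual bit with fresh randomness. Given everything revealed so far, each virtual bit equals 1 with probability $p_1$.

Run the policy on the virtual day, and execute each match whose agents are both really present. A match can fail only if one of its agents had a coupled bit, no later than the match period, with virtual value 1 and real value 0. At a given bit, this has conditional probability at most $|p_1-p_0|$.

For bit $(i,t)$, let $\psi$ be the $\mathbf Q$-probability that $i$ is matched in period $t$ or later, given the earlier virtual bits and that this bit equals 1. The expected number of failures is at most $\mathbf E_{\mathbf Q}\sum|p_1-p_0|\psi$.

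Consider the martingale $\mathbf Q(i\text{ is matched}\mid\text{bits so far})$. If $i$ is unmatched before period $t$, then after bit $(i,t)$ it equals $\psi$ or 0. Its conditional variance there is $p_1(1-p_1)\psi^2$. If $i$ is already matched, then $\psi=0$. Orthogonality of martingale increments gives
$$\mathbf E_{\mathbf Q}\sum p_1(1-p_1)\psi^2\le\sum_i\mathbf Q(i\text{ is matched})\le2n_0.$$
By (7) and Cauchy–Schwarz, at most $3\sqrt{2n_0h}+h$ matches fail in expectation. The virtual day always earns at least $\tau$, and each failure costs at most 1 in each KPI. ∎

### A.7. Proof of Theorem 2

Compute $\mu$ from the exogenous agents alone, and let $\nu$ be their maximum matching size. The zones that a driver visits open at strictly increasing times, so each driver makes at most $Z+1$ trips. First trips form a matching of exogenous agents. A day therefore has at most $(Z+1)\nu$ matches, and $m/(Z+1)\le\mu\le3m$.

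*Small markets.* Suppose that $\mu$ is below a constant. As in Appendix A.5, a constant number $N$ of matches suffices. Draw $N$ returning drivers for each zone in advance, and reveal each on arrival. The $j$-th is usable only if at least $j$ drivers were sent to that zone.

This is an equivalent problem, because the platform can simulate the unusable drivers from period $o_z$ on. Its information is exogenous. Lemma 1 and Step 3 of Appendix A.3 give (a).

*Large markets.* Let $N_z$ count the drivers sent to zone $z$, write $N=(N_z)_z$, and put $\Delta=\lceil\delta\mu\rceil$. On the event $\nu\le2\mu$, round $(N,F)$ down to multiples of $\Delta$. The number of possible results $(\lambda,\varphi)$ is at most a constant $\Gamma$.

Call a result *likely* if some policy produces it, together with $\nu\le2\mu$, with probability at least $\delta/\Gamma$. For each likely result, Steps 1 and 2 give a stretched policy with
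$$\mathbf E\phi_\infty(\varphi-F)=O(\delta\mu).\tag{8}$$

*Step 1: An open market.* Let $\mathcal O_\lambda$ be the market in which nobody returns, but zone $z$ supplies a Poisson$(\lambda_z+\Delta)$ number of extra drivers with profiles from $\Psi_z$. Treat the counts $N_z$ as $Z$ further KPIs. Encoding tags as 0–1 attributes makes them 1-Lipschitz. The maximum expected number of matches in $\mathcal O_\lambda$ lies between $(\mu-1)/2$ and $O(\mu)$.

In $\mathcal O_\lambda$, emulate a policy that makes $(\lambda,\varphi)$ likely. Number the successive arrivals from zone $z$ by a uniformly random permutation of $1,\dots,\lambda_z+\Delta$. Treat number $j$ as the return of the $j$-th driver sent to $z$, and ignore it if fewer were sent. Stop if more than $\lambda_z+\Delta$ drivers arrive from, or are sent to, any zone.

With probability $\mu^{-O(1)}$, every zone supplies exactly its mean. Conditionally on this, the numbered profiles are independent draws from $\Psi_z$, so the emulation is exact until it stops. Hence, with probability at least $\mu^{-O(1)}\delta/\Gamma$, it earns $(N,F)\ge(\lambda,\varphi)$ with $O(\mu)$ matches.

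Represent the Poisson arrivals as in Section 3.1, with total-variation error below half this probability. For large $\mu$, Proposition 4 shows that $(\lambda,\varphi)-\Delta\mathbf 1$ is attainable in $\mathcal O_\lambda$. Theorem 1(b), with accuracy $\delta$, then supplies a stretched policy for $\mathcal O_\lambda$ with
$$\mathbf E\phi_\infty\big((\lambda,\varphi)-(N,F)\big)=O(\delta\mu).\tag{9}$$

*Step 2: Back to returning drivers.* When zone $z$ opens, draw $N'_z\sim\text{Poisson}(\lambda_z+\Delta)$. Fill as many of these $N'_z$ places as possible with real drivers sent to $z$, ignoring any surplus. Fill the remaining $V_z$ places with simulated drivers.

The resulting virtual market has the law of $\mathcal O_\lambda$. Run the policy of (9) on it, and skip the matches that involve simulated drivers.

The virtual count $N_z$ exceeds the real one by at most the number of simulated drivers from earlier zones. Thus
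$$V_z\le(N'_z-N_z)^++\sum_{z':\,o_{z'}<o_z}V_{z'}.$$
By (9), for large $\mu$,
$$\mathbf E(N'_z-N_z)^+\le\mathbf E(N'_z-\lambda_z)^++\mathbf E(\lambda_z-N_z)^+=O(\delta\mu).$$
As $Z$ is fixed, $\sum_z\mathbf EV_z=O(\delta\mu)$. Each simulated driver spoils at most one match, which proves (8).

*Step 3: The list.* For every grid value of $\lambda$, convert all policies listed for $\mathcal O_\lambda$ as in Step 2. Add all their mixtures with probabilities on a fixed, sufficiently fine grid. The list has constant size.

By (1),
$$\mathbf P(\nu>2\mu)\le\frac2\mu,\qquad \mathbf E[\nu;\ \nu>2\mu]\le\frac{2\operatorname{Var}\nu}{\mu}\le4.$$
Under any policy, the results that are not likely have total probability at most $\delta$. Its expected KPIs are therefore dominated, up to $O(\delta\mu)$, by a convex combination of likely values of $\varphi$. Now (8) gives (a), for $\delta$ a small enough multiple of $\epsilon$.

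For (b), take $\delta\le\epsilon/2$ and $\mu\ge4/\epsilon$. The event $\{F\ge\tau,\ \nu\le2\mu\}$ has probability at least $\epsilon/2$. Some likely result thus has $\varphi\ge\tau-\Delta\mathbf 1$, and (8) applies. ∎

### A.8. Proof of Theorem 3

Take a cubic graph on $N$ vertices, regarded as Boolean variables. For each edge $xy$, form the clauses $x\vee y$ and $\bar x\vee\bar y$. There are $3N$ clauses, and each literal lies in three. A full assignment satisfies $3N/2$ clauses plus one for each cut edge.

Give each variable and each clause its own site on a line, with sites $5r$ apart. Every agent stays for one period. In period 1, each variable's site has one driver and two sure passengers, one for each literal.

Clause $j$ has site $s_j$ and period $j+1$. Serving a literal's passenger starts a chain of sure trips of zero reward, which takes the driver to each clause containing that literal in turn. The two chains through clause $j$ stop at $s_j-r$ and $s_j+r$ in period $j+1$. A driver cannot switch chains with any radius below $2r$.

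With probability $\rho$, a bonus passenger appears at $s_j$ in that period. Serving this passenger earns 1 in the first KPI and ends the driver's day. We have $N\le m\le4N$.

Suppose that the first-period choices satisfy $s$ clauses. The expected bonus is then at most $\rho s$. It can be made at least $\rho s(1-3\rho)$, by assigning each satisfied clause to one chosen literal's driver.

(a) Let $s^*$ be the largest number of simultaneously satisfiable clauses. Under the guarantee of Theorem 2(a), the first-period choices of some listed policy satisfy at least $(1-3\rho)s^*-4\epsilon N/\rho$ clauses in expectation. Choose $\rho$ and then $\epsilon$ small. Sampling these choices repeatedly approximates the maximum cut within any prescribed constant factor below 1. This problem is APX-hard on cubic graphs (Alimonti and Kann 2000), so NP ⊆ BPP.

(b) Take a bipartite cubic expander (Hoory et al. 2006). For an absolute constant $c>0$, every vertex set of size between $N/4$ and $3N/4$ has at least $cN$ outgoing edges. Two complementary assignments satisfy all clauses. Let KPIs 2 and 3 count the first-period choices that agree with the first and the second assignment, respectively.

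A fair coin between these assignments attains
$$\tau=\big(3N\rho(1-3\rho),\ N/2,\ N/2\big).$$
Now condition on the first-period choices of any stretched policy. If $F_2$ or $F_3$ is below $N/4$, the shortfall is at least $N/4$. Otherwise, at least $cN$ edges leave the set of variables counted by $F_2$, and each has an unsatisfied clause. The conditional expected shortfall in KPI 1 is then at least $\rho N(c-9\rho)$.

Taking $\rho=c/18$ gives $\mathbf E\phi_\infty(\tau-F)=\Omega(N)=\Omega(m)$. ∎
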